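# Ghost Cores: Mixtures of $m$ Unit Gaussians Have $m^{\Theta(\log m)}$ Cluster-Cores in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quickshift++ replaces the modes of a density by cluster-cores, which ignore dips smaller than a fraction $\beta$ of the local height. We determine how far this can limit over-segmentation. For every fixed $\beta\in(0,1)$, a mixture of $m$ identity-covariance Gaussians has at most $m^{O(\log m)}$ cluster-cores in any dimension. In dimension $\log^2m$ and above, we construct equal-weight, well-separated mixtures with $m^{\Omega(\log m)}$ cluster-cores. In dimension $d\le(\log m)^{2-\epsilon}$, the worst-case count is $(md^d)^{\Theta(1)}$.

## 1. Introduction

Quickshift++ (Jiang, Jang & Kpotufe, 2018) is a density-based clustering procedure designed to avoid the over-segmentation of Quick Shift (Vedaldi & Soatto, 2008). It forms one cluster for each *cluster-core*: a connected region around a mode, cut at $1-\beta$ times the height of that mode, which contains no higher point. Shallow modes thus produce no clusters of their own.

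The guarantees for Quickshift++ concern recovering the cores. They leave open how well the cores reflect the groups that generated the data. A natural test is a mixture of $m$ Gaussians with identity covariance. Such a mixture can have more than $m$ modes, but one might hope that the extra modes are shallow, so that a suitable $\beta$ leaves about $m$ cores, or at least polynomially many.

We show that for every fixed $\beta$, the largest number of cores over all dimensions is
$$\exp\big(\Theta(\log^2m)\big).$$
The lower bound holds with equal weights and with means $\Omega(\log m)$ standard deviations apart. The intended clustering is then unambiguous, yet Quickshift++ returns $m^{\Omega(\log m)}$ clusters once the sample is large enough.

We also find what such examples require. In dimension $d\le(\log m)^{2-\epsilon}$, the worst case is $(md^d)^{\Theta(1)}$. In any dimension, only $m^{O(\log\log m)}$ cores can have height within a polynomial factor of the maximum. The largest counts therefore come from regions of very low density. They are a cost of the multiplicative threshold, the same feature that lets Quickshift++ find clusters at all density levels.

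## 2. Related Works and Contributions

Cluster-cores modify the modal-sets of Jiang & Kpotufe (2017), whose procedure uses an additive threshold. Ties aside, cores correspond to the modes of $\log f$ with prominence above $\log\frac1{1-\beta}$, in the sense of persistence-based clustering (Chazal et al., 2013).

Most work on Gaussian mixtures counts all modes. Duistermaat observed that three unit Gaussians can have four (see Carreira-Perpiñán & Williams, 2003). The closest earlier work is by Edelsbrunner, Fasy & Rote (2013), who study how resilient such ghost modes are and use products to obtain $m^{1.261}$ modes. This is the fastest published growth rate we know of for a common covariance. With unequal covariances, Améndola, Engström & Haase (2020) obtain $\binom md+m$ modes, and they bound the number of nondegenerate critical points by $2^{d+\binom m2}(5+3d)^m$. Nguyen (2026) refines these bounds. Améndola & Rodriguez (2026) and Okuno (2026) prove that the number of modes is always finite. Our bounds count only prominent modes, and they match up to the constant in the exponent.

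Our construction places the means on a random quadratic image of a sphere. The log-density is then governed by the spherical spin glass of Kosterlitz, Thouless & Jones (1976), which we tune close to its critical temperature. We treat its partition function by a Gaussian change of measure, as do Guionnet & Maïda (2005). Counting local maxima of a random landscape by a first moment follows Fyodorov (2004) and Auffinger, Ben Arous & Černý (2013).

Our upper bound starts from Maurey's sampling argument (Pisier, 1981), which alone gives $\exp(O(\log^3m))$. To reach the correct order, we show that the log-density has few nearly flat directions at the top of a core. We then use this to decode cores from noisy observations.

## 3. Model and Algorithm

### 3.1. Basic Definitions

Let $\varphi$ be the standard Gaussian density on $\mathbb R^d$.

**Definition 1.** An *$m$-mixture* is a density $f(x)=\sum_{i=1}^mw_i\varphi(x-\mu_i)$ with all $w_i>0$.

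Throughout,
$$L=\log m,\qquad b=\log\frac1{1-\beta}.$$
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for the Schatten norm, so $\|\cdot\|_2$ is the Frobenius norm. In Theorem 1 and Section 4.1, constants are absolute. Elsewhere, constants and the symbols $\lesssim,\asymp$ may depend on $\beta$, and $m$ is large in terms of $\beta$.

### 3.2. Cluster-Cores

**Definition 2** (Jiang et al., 2018). A *core* is a set $M$ that is a connected component of $\{f\ge(1-\beta)\max_Mf\}$.

Distinct cores are disjoint (Jiang et al., 2018, Lemma 1). In each core we fix a maximizer $\theta$ of $f$ and call it the *peak*. The *depth* of the core is $\log(\sup f/f(\theta))$.

Given a peak $\theta$, put $p_i=w_i\varphi(\theta-\mu_i)/f(\theta)$ and $v_i=\mu_i-\theta$. Let $v$ equal $v_i$ with probability $p_i$, and let $\Sigma=\mathbb Evv^\top$. Then
$$G(u):=\log\frac{f(\theta+u)}{f(\theta)}=\log\mathbb Ee^{\langle u,v\rangle}-\frac{|u|^2}2 .$$
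Definition 2 gives the following property:
$$\text{if }G\ge-b\text{ along a path from }0,\text{ then }G\le0\text{ along that path.}\tag{1}$$
Call the index $i$ *heavy* if $p_i\ge m^{-3}$, and *light* otherwise.

**Lemma 1.** *Distinct peaks are more than $2\sqrt{2b}$ apart. At each peak:*

1. *$\mathbb Ev=0$ and $\Sigma\preceq I$.*
2. *$\mathbb Ee^{\langle u,v\rangle}\le e^b$ whenever $|u|\le\sqrt{2b}$.*
3. *$|v_i|\lesssim L$ for heavy $i$, and $\sum_{i\text{ light}}p_i(1+|v_i|^2)\lesssim1/m$. Hence $\operatorname{tr}\Sigma\lesssim L^2$.*

*Proof.* By (1), zero is a local maximum of $G$, which gives part 1. Jensen's inequality gives $G(u)\ge-|u|^2/2$. So the core contains the closed ball of radius $\sqrt{2b}$ around $\theta$, which gives the separation and part 2. Taking $u$ parallel to $v_i$ in part 2 yields $\sqrt{2b}\,|v_i|\le b+\log(1/p_i)$. For light $i$, this implies $p_i(1+|v_i|^2)\lesssim p_i^{2/3}\le m^{-2}$. ∎

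### 3.3. Quickshift++

Given $n$ i.i.d. samples, let $r_k(x)$ be the distance from $x$ to its $k$-th nearest sample, and let $f_k(x)=k/(n\operatorname{vol}B(x,r_k(x)))$. Two samples $x,x'$ are adjacent if $|x-x'|\le\min\{r_k(x),r_k(x')\}$.

Quickshift++ visits the samples in decreasing order of $f_k$. At $x$, it takes the connected component of $x$ among the samples with $f_k\ge(1-\beta)f_k(x)$. It keeps this component if it meets none kept earlier. Each kept component seeds one cluster, and the remaining samples join these clusters by hill-climbing.

## 4. Theoretical Analysis

We begin with the construction.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $0<\beta<1$, and let $q,s,m$ be positive integers with*
$$q^{5/3}\le s\le\frac{cq^2}{(1+b)^4},\qquad m\ge e^{17q}.$$
*Then some equal-weight $m$-mixture in dimension at most $Cs$ has at least $(q^2/s)^{cs}$ cores of depth at most $Cs$. If $\log m\le s$, its means can be taken pairwise at least $\sqrt s$ apart.*

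Our main result shows that this construction is optimal.

**Theorem 2.** *For each $\beta\in(0,1)$ there are $c,C>0$ such that, for all sufficiently large $m$:*

1. *Every $m$-mixture, in any dimension, has at most $m^{C\log m}$ cores.*
2. *For every $d\ge\log^2m$, some equal-weight $m$-mixture in $\mathbb R^d$, with means pairwise at least $c\log m$ apart, has at least $m^{c\log m}$ cores.*

The construction is also optimal when dimension or depth is restricted.

**Theorem 3.** *Fix $\beta,\epsilon\in(0,1)$ and let $m$ be sufficiently large. With constants depending on $\beta$ and $\epsilon$:*

1. *For $1\le d\le L^{2-\epsilon}$, the largest number of cores of an $m$-mixture in $\mathbb R^d$ is $\exp\Theta(L+d\log d)$.*
2. *For $L\le h\le L^{2-\epsilon}$, the largest number of cores of depth at most $h$, over $m$-mixtures in all dimensions, is $\exp\Theta(h\log L)$.*

**Remark 1.** Suppose that cores were instead cut at the additive level $\max_Mf-\beta\sup f$. Each such set contains an ordinary core of depth at most $\log(1/\beta)$. By Theorem 3 there are only $m^{O(\log\log m)}$ of them, against $m^{\Theta(\log m)}$ for the multiplicative rule.

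The extra cores do appear in the output of the algorithm.

**Corollary 1.** *Fix a mixture constructed in Theorem 1. Let $n\to\infty$ with $k/n\to0$ and $k/\log n\to\infty$. With probability tending to one, Quickshift++ with parameter $\beta$ returns at least $(q^2/s)^{cs}$ clusters. For fixed $\beta$ and suitable $q,s$, this is $m^{\Omega(\log m)}$.*

### 4.1. Proof of Theorem 1

A GUE matrix is a random $q\times q$ Hermitian matrix $W$ with density proportional to $e^{-q\|W\|_2^2/2}$. Thus $\operatorname{tr}(AW)\sim N(0,\|A\|_2^2/q)$ for Hermitian $A$. Let $a$ be uniform on $\{a\in\mathbb C^q:|a|^2=q\}$, and put $\mathcal Z(Y)=\mathbb E_ae^{a^*Ya}$. For independent GUE matrices $W_0,\dots,W_s$, define
$$X(u)=\sum_{j=0}^su_jW_j,\qquad F(u)=\log\mathcal Z(\tau X(u))-\frac{\lambda q}2|u|^2,$$
where $\tau$ and $\lambda$ are chosen below. Up to scaling, $e^F$ is a continuous Gaussian mixture.

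We will show that a small deformation of the spectrum of $X(\theta)$ near its edge makes $F$ curve downward around $\theta$. The deformation has probability $e^{-O(s)}$, and near the critical value $\tau=1$ there are enough candidate points to pay for it. We then replace the continuous mixture by a finite one.

**Lemma 2.** *Let $X,Y$ be Hermitian and $z,\zeta$ real. Suppose that $R=(zI-X)^{-1}\succ0$ and $\operatorname{tr}R=\tau q$. If $M=R^{1/2}(Y-\zeta I)R^{1/2}$ satisfies $\|M\|_3\le1/2$, then*
$$\log\frac{\mathcal Z(\tau(X+Y))}{\mathcal Z(\tau X)}\le\operatorname{tr}(RY)+\frac12\|M\|_2^2+3.$$

*Proof.* For $P\succ0$, let $h_P$ be the density of the squared norm of a complex Gaussian vector with covariance $P^{-1}$. Polar coordinates give
$$h_P(\tau q)=\frac{(\tau q)^{q-1}}{(q-1)!}\,\det P\cdot\mathcal Z(-\tau P).$$
Take $P=zI-X$ and $P'=P+\zeta I-Y=P^{1/2}(I-M)P^{1/2}$. The logarithm in the lemma equals
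$$\tau q\zeta-\log\det(I-M)+\log\frac{h_{P'}(\tau q)}{h_P(\tau q)}.$$
We have $\operatorname{tr}M=\operatorname{tr}(RY)-\tau q\zeta$, and $-\log(1-x)\le x+x^2/2+|x|^3$ for $|x|\le1/2$. So the first two terms total at most $\operatorname{tr}(RY)+\|M\|_2^2/2+1/8$.

The density $h_P$ is a convolution of exponential densities. It is therefore log-concave, with mean $\tau q$ and variance $\operatorname{tr}P^{-2}$. A log-concave density with standard deviation $\sigma$ has maximum between $1/(\sqrt{12}\sigma)$ and $1/\sigma$ (Bobkov & Chistyakov, 2015). Its value at its mean is at least $1/e$ times its maximum (Fradelizi, 1997). Since $P'\preceq\frac32P$, the standard deviation for $P'$ is at least $2/3$ of that for $P$. The last term is thus at most $\log(\frac32e\sqrt{12})<2.7$. ∎

**Lemma 3.** *There are absolute constants $\ell\ge6$, $C_1$ and $\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$, $\omega=\delta^\ell$ and $q\ge\omega^{-6}$. Then there exist $\tau\in[\frac12,1]$ and $\lambda\in[\frac14,2]$ such that a GUE matrix $X$ is good with probability at least $e^{-C_1\omega^2q^2}$.*

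*Here $X$ is called good if $\|X\|\le3$ and, for some $z$, the quantities $R=(zI-X)^{-1}$ and $g=q^{-1}\operatorname{tr}R^2$ satisfy*
$$0\prec R\preceq2\delta^{-2}I,\qquad\operatorname{tr}R=\tau q,\qquad\frac1{4\delta}\le g\le\frac1\delta,\tag{2}$$
$$|\operatorname{tr}(RX)-\lambda q|\le1,\qquad\tau^2\le\lambda-\frac\omega\delta,\qquad1-\frac{\tau^2}g\le\lambda-\frac\omega{\delta^2}.\tag{3}$$

*Proof.* The exponents $C$ below do not depend on $\ell$. We choose $\ell$ much larger than all of them, and then choose $\delta_0$ small. For a probability measure $\nu$ and $z$ to the right of its support, put
$$g_j=\int\frac{d\nu(x)}{(z-x)^j},\qquad A=zg_1-1-g_1^2,\qquad B=zg_1-2+\frac{g_1^2}{g_2}.$$
Since $\partial_zg_1=-g_2$, we have
$$B=2A+(g_1/g_2)\,\partial_zA.\tag{4}$$

*Deforming the semicircle.* Let $\nu_0$ be the semicircle law on $[-2,2]$. It has $g_1=(z-\sqrt{z^2-4})/2$ and $g_1/g_2=\sqrt{z^2-4}$, and $A=B=0$ for all $z>2$. At $z_0=2+\delta^2$, we have $g_1=1-\delta+O(\delta^2)$ and $g_2=1/(2\delta)+O(1)$.

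Fix a smooth nonzero $\psi_0\ge0$ supported in $[7,8]$ with $|\psi_0'|\le1$. Put $\psi(x)=\delta^2\psi_0((2-x)/\delta^2)$. Let $\nu_\varepsilon$ be the image of $\nu_0$ under $T(x)=x+\varepsilon\psi(x)$, where $0\le\varepsilon\le1/2$. Along this family,
$$\alpha(z):=\partial_\varepsilon A\big|_{\varepsilon=0}=\sqrt{z^2-4}\int\frac{\psi(x)}{(z-x)^2}\,d\nu_0(x).$$
On the support of $\psi$, the density of $\nu_0$ is of order $\delta$ and $z_0-x\in[8\delta^2,9\delta^2]$. Hence $\alpha(z_0)\asymp\delta^2$, and
$$\frac{\alpha'(z_0)}{\alpha(z_0)}\ge\frac{z_0}{z_0^2-4}-\frac2{8\delta^2}\ge\frac1{4\delta^2}.$$
By (4), $\partial_\varepsilon B|_{\varepsilon=0}\gtrsim\delta$ at $z_0$. The first two $\varepsilon$-derivatives of $g_1,g_2,A,B$ at $z_0$ are $O(\delta^{-C})$. Take $\varepsilon$ to be a large absolute multiple of $\omega/\delta^3$. For $(\nu_\varepsilon,z_0)$, Taylor's theorem then gives
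$$A\ge3\omega/\delta,\qquad B\ge3\omega/\delta^2,$$
while $g_1$ and $g_2$ move by $O(\delta^{-C}\omega)$. Let $\tau$ be this value of $g_1$.

*Passing to matrices.* Let $W$ be a GUE matrix. For large $q$, with probability at least $1-1/q$, every ordered eigenvalue of $W$ is within $q^{-1/2}$ of the corresponding semicircle quantile. This is a weak form of the rigidity theorem of Erdős, Yau & Yin (2012). On this event, the spectral measure of $X=T(W)$ can be coupled to $\nu_\varepsilon$ within distance $O(\omega^2)$.

The functions $g_1,g_2$ of these two measures then differ by $O(\delta^{-C}\omega^2)$ on $|z-z_0|\le\delta^2/4$. On this interval $-\partial_zg_1=g_2\ge1/36$. So the equation $\operatorname{tr}(zI-X)^{-1}=\tau q$ has a solution $z=z_0+O(\delta^{-C}\omega^2)$. At this solution,
$$\|X\|\le3,\qquad\text{(2) holds},\qquad A\ge2\omega/\delta,\qquad B\ge2\omega/\delta^2.\tag{5}$$

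*The cost of the deformation.* Let $\psi[x,y]=(\psi(x)-\psi(y))/(x-y)$, extended by $\psi'$ on the diagonal. The map $W\mapsto T(W)$ is a diffeomorphism. Its derivative has the $q^2$ eigenvalues $1+\varepsilon\psi[x_i,x_j]$, where the $x_i$ are the eigenvalues of $W$ (the Daleckii–Krein formula). So the relative entropy of the law of $T(W)$ with respect to that of $W$ is
$$\mathcal K=\mathbb E\Big[q\varepsilon\operatorname{tr}(W\psi(W))+\frac{q\varepsilon^2}2\operatorname{tr}\psi(W)^2-\sum_{i,j}\log(1+\varepsilon\psi[x_i,x_j])\Big].$$
Gaussian integration by parts gives $\mathbb E\,q\operatorname{tr}(W\psi(W))=\mathbb E\sum_{i,j}\psi[x_i,x_j]$. Using $x-\log(1+x)\le x^2$ for $|x|\le1/2$, and rigidity again, we get
$$\mathcal K\le\varepsilon^2q^2\Big(\int\psi^2d\nu_0+\iint\psi[x,y]^2\,d\nu_0\,d\nu_0+O(\delta^{-C}\omega^2)\Big).$$
The support of $\psi$ has $\nu_0$-mass $O(\delta^3)$, and $\psi[x,y]$ vanishes unless one argument lies in it. For $x$ in that support,
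$$\int\psi[x,y]^2d\nu_0(y)\le\int\min\Big\{1,\frac{\delta^4}{(x-y)^2}\Big\}d\nu_0(y)\lesssim\delta^3.$$
Thus $\mathcal K\lesssim\varepsilon^2\delta^6q^2\lesssim\omega^2q^2$. The event (5) has probability at least $1/2$ for $T(W)$. By the data-processing inequality, it has probability at least $\frac14e^{-2\mathcal K}$ for $W$.

Finally, on (5) we have $q^{-1}\operatorname{tr}(RX)=z\tau-1\in[\frac14,2]$. Split this range into $2q$ equal intervals, and choose $\lambda$ in the most likely one. Then (5) implies (3) on that interval. The loss of a factor $2q$ is absorbed because $\omega^2q^2\ge q$. ∎

We now fix the parameters. Let $C_2\ge1$ be the absolute integer chosen in the next proof, and put $K=2C_2+1$. Define
$$\gamma=\frac{\sqrt s}q,\qquad\omega=\delta^\ell=K\gamma,\qquad\eta=\frac\gamma\delta,\qquad D=3(b+6),\qquad r^2=\frac D{q\eta}.$$
By decreasing $c$ in Theorem 1, we can make $\delta$, $\eta$, $1/q$ and $D\sqrt\gamma$ smaller than any absolute constant. We also have $\gamma\ge q^{-1/6}$, $\sqrt\gamma\le\delta^3$ and $r\le\sqrt\delta$. Take $\tau,\lambda$ from Lemma 3.

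Call a unit vector $\theta\in\mathbb R^{s+1}$ a *trap* if $\|X(\theta)\|\le3$ and
$$F(\theta+u)-F(\theta)\le4+\frac D8-\frac D2\,\frac{|u|^2}{r^2}\qquad\text{for all }|u|\le r.\tag{6}$$

**Lemma 4.** *For some $W_0,\dots,W_s$, there are at least $\delta^{-s/4}$ traps at pairwise distances greater than $2r$, and $\|X(u)\|\le2C_2\sqrt{s/q}\,|u|$ for all $u$.*

*Proof.* We bound from below the probability that a fixed $\theta$ is a trap. By rotation invariance, take $\theta=(1,0,\dots,0)$. Condition on a good value of $X=W_0$. Write $u=(u_0,u')$ and $W(u')=\sum_{j\ge1}u_jW_j$. In Lemma 2, take $Y=X(u)$ and $\zeta=u_0(z-\tau/g)$. Then
$$M=u_0U+R^{1/2}W(u')R^{1/2},\qquad U=(\tau/g)R-I.$$
Here $\|U\|_2^2=q(1-\tau^2/g)$ and $\|U\|\le9/\delta$. Consider four events, each required to hold for all $u'$:
$$\begin{aligned}
E_1:&\quad\|R^{1/2}W(u')R^{1/2}\|_2^2\le q(\tau^2+C_2\eta)|u'|^2,\\
E_2:&\quad|\operatorname{tr}(URW(u'))|\le C_2\,q\eta\,\delta^{-1/2}|u'|,\\
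E_3:&\quad\|W(u')\|_3\le C_2\sqrt{s/q}\,|u'|,\\
E_4:&\quad|\operatorname{tr}(RW(u'))|\le q\eta r|u'|/8.
\end{aligned}$$
For a large absolute $C_2$, each of the first three has probability at least $5/6$, as we now check.

For $E_1$, fix a unit $u'$. The left side is a sum of independent $\chi_1^2$ variables with weights $R_iR_j/q$, where the $R_i$ are the eigenvalues of $R$. Its mean is $q\tau^2$. The weights have Euclidean norm $g$ and maximum at most $4\delta^{-4}/q$. By the $\chi^2$ tail bound (Laurent & Massart, 2000), outside probability $2e^{-3s}$ the deviation from the mean is
$$O(g\sqrt s+s\delta^{-4}/q)=O(q\eta).$$
A $1/4$-net of size $9^s$, applied to the centered quadratic form, makes this uniform in $u'$.

For $E_2$, the $s$ variables $\operatorname{tr}(URW_j)$ are independent centered Gaussians with variance at most $\|U\|^2g\lesssim\delta^{-3}$. Since $\sqrt s\,\delta^{-3/2}=q\eta\delta^{-1/2}$, Markov's inequality applies.

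For $E_3$, Chevet's inequality (see Vershynin, 2018, Section 8.7) gives
$$\mathbb E\sup_{|u'|=1}\|W(u')\|_3\lesssim\mathbb E\|W_1\|_3+\sqrt{s/q}\lesssim q^{1/3}+\sqrt{s/q}.$$
The second term dominates because $s\ge q^{5/3}$.

The event $E_4$ holds if $|\operatorname{tr}(RW_j)|\le r/(8\delta)$ for all $j\ge1$. These variables are independent $N(0,g)$, with $g\le1/\delta$, and $r\le\sqrt\delta$. So $\mathbb P(E_4)\ge(c'r/\sqrt\delta)^s$ for an absolute $c'>0$.

All four events are closed, convex and symmetric in $(W_1,\dots,W_s)$. The Gaussian correlation inequality (Royen, 2014) states that two such events are nonnegatively correlated under a centered Gaussian law. Hence
$$\mathbb P(E_1\cap E_2\cap E_3\cap E_4)\ge\tfrac12(c'r/\sqrt\delta)^s.$$

Suppose that all four hold. The bound on $\|X(u)\|$ follows from $E_3$ and $\|X\|\le3$. By (3), $E_1$ and $E_2$,
$$\frac{\|M\|_2^2}q\le\Big(\lambda-\frac{K\eta}\delta\Big)u_0^2+\frac{2C_2\eta}{\sqrt\delta}|u_0||u'|+(\lambda-K\eta+C_2\eta)|u'|^2\le(\lambda-\eta)|u|^2.$$
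The last step uses $2|u_0||u'|/\sqrt\delta\le u_0^2/\delta+|u'|^2$. For $|u|\le r$, the event $E_3$ and the bound $\|U\|_3\le9q^{1/3}/\delta$ give
$$\|M\|_3\lesssim\delta^{-2}r\sqrt{s/q}=(D\gamma\delta^{-3})^{1/2}\le(D\sqrt\gamma)^{1/2},$$
so $\|M\|_3\le1/2$. Lemma 2 now yields
$$F(\theta+u)-F(\theta)\le u_0\big(\operatorname{tr}(RX)-\lambda q\big)+\operatorname{tr}(RW(u'))-\frac{q\eta}2|u|^2+3.$$
The first term is at most $1$ and the second is at most $D/8$. So $\theta$ is a trap.

By a volume argument, the unit ball of $\mathbb R^s$ contains at least $(2r)^{-s}$ points at pairwise distances greater than $2r$. Lift them to a unit hemisphere in $\mathbb R^{s+1}$. The expected number of these points at which $X(\theta)$ is good and all four events hold is at least
$$(2r)^{-s}\cdot e^{-C_1K^2s}\cdot\tfrac12(c'r/\sqrt\delta)^s\ge\delta^{-s/4}.$$
The inequality holds for small $\delta$ because $C_1$, $K$ and $c'$ are absolute. Some realization attains at least this expectation. ∎

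*Proof of Theorem 1.* Fix the matrices from Lemma 4, and put
$$\mu(a)=\frac\tau{\sqrt{\lambda q}}\,(a^*W_ja)_{j=0}^s,\qquad S=16C_2^2s,\qquad t=r\sqrt{\lambda q}.$$
Then $|\mu(a)|^2\le S$ for all $a$, and $\log\mathbb Ee^{\langle x,\mu(a)\rangle}-|x|^2/2=F(x/\sqrt{\lambda q})$.

*Equalizing the norms.* Let $\xi$ be uniform on $\{\pm1\}^{4S}$, independent of $a$. Define
$$\tilde\mu=(\mu(a),\rho(a)\xi),\qquad\rho(a)=\Big(\frac{2S-|\mu(a)|^2}{4S}\Big)^{1/2}\in\Big[\frac12,\frac1{\sqrt2}\Big].$$
Thus $|\tilde\mu|^2=2S$, and the dimension is $d=s+1+4S$. Let $\Phi(x)=\log\mathbb Ee^{\langle x,\tilde\mu\rangle}-|x|^2/2$ on $\mathbb R^d$. Since $\mathbb E_\xi e^{\rho\langle y,\xi\rangle}\le e^{|y|^2/4}$,
$$\Phi(x',y)\le F(x'/\sqrt{\lambda q})-|y|^2/4,$$
with equality at $y=0$.

For each of our traps $\theta$, let $B_\theta$ be the closed ball of radius $t$ around $x_\theta=(\sqrt{\lambda q}\,\theta,0)$. These balls are disjoint. As $D/(2t^2)=\eta/(2\lambda)\le1/4$, inequality (6) gives
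$$\Phi(x)-\Phi(x_\theta)\le4-3D/8\le-b-2\qquad\text{on }\partial B_\theta.\tag{7}$$

*Discretizing.* Let $\mu_1,\dots,\mu_m$ be independent copies of $\tilde\mu$. Their equal-weight mixture is
$$f(x)=(2\pi)^{-d/2}e^{-S-|x|^2/2}\cdot\frac1m\sum_ie^{\langle x,\mu_i\rangle}.$$
We have $t\sqrt{2S}\lesssim q\sqrt{D\gamma\delta}$, so $t\sqrt{2S}\le q$. Also $|\langle x_\theta,\tilde\mu\rangle|\le3q$. Hence $|\langle x,\tilde\mu\rangle|\le4q$ on all the balls.

At any point of these balls, Hoeffding's inequality shows that the empirical average has relative error at most $1/4$, except with probability
$$2\exp(-me^{-16q}/8)\le2\exp(-e^q/8).$$
The balls have a $t/(10q)$-net of total size $\exp O(q^2\log q)$. The logarithms of the empirical average and of its expectation are both $(q/t)$-Lipschitz. So with probability at least $0.9$, these logarithms differ by less than $1/2$ throughout the balls. Then (7) gives
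$$f\le e^{-b-1}f(x_\theta)\qquad\text{on }\partial B_\theta.\tag{8}$$

Let $x^*$ maximize $f$ on $B_\theta$. By (8), the component of $\{f\ge e^{-b}f(x^*)\}$ containing $x^*$ stays inside $B_\theta$, so it is a core. Since $\sup f\le(2\pi)^{-d/2}$, its depth is at most $S+4q\lesssim s$. The number of balls is at least $\delta^{-s/4}\ge(q^2/s)^{s/(16\ell)}$.

Finally, two independent copies of $\xi$ differ in at least $S$ coordinates, except with probability $e^{-S/2}$. The corresponding means are then at least $\sqrt S$ apart. If $\log m\le s$, this holds for all pairs with probability at least $1-e^{-6s}$. ∎

### 4.2. Proof of Theorem 2

The Hessian of $\log f$ at a peak is $\Sigma-I$. We first show that few of its eigenvalues are near zero. Otherwise some ray would reach a higher point before the density had dropped by the factor $1-\beta$.

**Lemma 5.** *Let $1/L\le\eta\le3/4$. At any peak, the number $N$ of eigenvalues of $\Sigma$ that are at least $1-\eta$ satisfies $N\lesssim L^2/\log^2(1/\eta)$.*

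*Proof.* We have $N\le4\operatorname{tr}\Sigma\lesssim L^2$, so we may assume that $\eta$ is below a small constant. We may also assume $N\ge L$, so that $1/N\le\eta$. Let $P$ project onto the $N$-dimensional eigenspace in question, and put $Q=|Pv|^2/N$. Then $\mathbb EQ\in[1-\eta,1]$.

For $\omega$ uniform on the unit sphere of $\mathbb R^N$ and $x\ge0$, define
$$H(x)=\mathbb E\cosh(\sqrt{2xN}\,\omega_1)=\sum_{j\ge0}\frac{x^j}{j!}\prod_{i=0}^{j-1}\frac N{N+2i}.$$
The product is at least $1-j(j-1)/N$, so $H(x)\ge e^x(1-x^2/N)$. Also $H$ is increasing and $H''\ge1/3$. Averaging part 2 of Lemma 1 over the sphere of radius $\sqrt{2b}$ in the eigenspace gives
$$e^b\ge\mathbb EH(bQ)\ge H(b(1-\eta))+b^2\operatorname{Var}(Q)/6.$$
Hence $\operatorname{Var}(Q)\lesssim\eta$.

Put $\varepsilon=\eta^{1/3}$, and let $A_0$ consist of the heavy indices with $|Pv_i|^2\ge(1-\varepsilon)N$. Chebyshev's inequality gives $1-p(A_0)\lesssim\varepsilon$. For $i\in A_0$, let $u_i=Pv_i/|Pv_i|$. With $\Delta=\sqrt{b/2}$, define
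$$A_j=\{i\in A_{j-1}:G(j\Delta u_i)\ge-b/4\ \text{ and }\ G(-j\Delta u_i)\ge-b/4\}.$$
We claim that
$$-b\le G(tu_i)\le0\qquad\text{for }i\in A_j,\ |t|\le(j+1)\Delta.\tag{9}$$
For $j=0$ this follows from $G(u)\ge-|u|^2/2$ and (1). For the induction step, $G(tu_i)+t^2/2$ is convex in $t$, and $G((j-1)\Delta u_i)\le0$. So for $x\in[0,1]$,
$$G((j+x)\Delta u_i)\ge(1+x)\,G(j\Delta u_i)-(x+x^2)\Delta^2/2\ge-b.$$
The same holds for $-u_i$, and (1) completes the induction.

Now put $t=(j+1)\Delta$, $a_j=p(A_j)$ and
$$h_i=\tfrac12\big(e^{G(tu_i)}+e^{G(-tu_i)}\big)=e^{-t^2/2}\,\mathbb E\cosh(t\langle u_i,v\rangle).$$
Sidelnikov's (1974) inequality states that i.i.d. unit vectors $u,u'$ in $\mathbb R^N$ satisfy $\mathbb E\langle u,u'\rangle^{2l}\ge\mathbb E\omega_1^{2l}$ for every positive integer $l$. Restricting $v$ to indices in $A_j$ and expanding the hyperbolic cosine, we obtain
$$\sum_{i\in A_j}p_ih_i\ge a_j^2\,e^{-t^2/2}H\big((1-\varepsilon)t^2/2\big)\ge a_j^2\Big(1-\frac{\varepsilon t^2}2-\frac{t^4}{4N}\Big).$$
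Therefore
$$\sum_{i\in A_j}p_i(1-h_i)\le1-a_j+O(\varepsilon(j+1)^4).$$
By (9), every term on the left is nonnegative. For $i\in A_j\setminus A_{j+1}$, we have $1-h_i\ge(1-e^{-b/4})/2$. It follows that
$$1-a_{j+1}\lesssim1-a_j+\varepsilon(j+1)^4,$$
and so $1-a_j\le C^{j+1}\varepsilon$ for a constant $C$.

Thus $A_j$ is nonempty for some $j$ with $t=(j+1)\Delta\asymp\log(1/\eta)$. For $i\in A_j$, keep only the $i$-th term of the expectation defining $G$. Then (9) gives
$$0\ge G(tu_i)\ge-3L+t\sqrt{(1-\varepsilon)N}-t^2/2.$$
As $t\lesssim\log L$, we conclude that $\sqrt N\lesssim L/t$. ∎

Next we recover a peak from noise by one regularized Newton step.

**Lemma 6.** *Let $1/L\le\eta\le3/4$ and $L^{-2}\le\sigma\le c_0/\sqrt L$, where $c_0>0$ is a small constant. There is a function $\hat\theta(y,y')$, depending only on $f,\sigma,\eta$, with the following property. Let $\theta$ be any peak, let $Z,Z'$ be independent standard Gaussian vectors, and put*
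$$y=\theta+\frac{\sigma Z}{1+\sigma^2},\qquad y'=\theta+\frac{\sigma Z'}{1+\sigma^2}.$$
*Then, with probability at least $1/2$,*
$$|\hat\theta(y,y')-\theta|\lesssim\frac{\sigma L}{\log(1/\eta)}+\frac{\sigma^2L^{3/2}}\eta.$$

*Proof.* Let $\hat\mu(y)$ and $\hat\Sigma(y)$ be the mean and covariance of the $\mu_i$ under weights proportional to $w_i\exp(-(1+\sigma^2)|\mu_i-y|^2/2)$. These weights are proportional to $p_iE_i$, where
$$E_i=\exp\big(\sigma\langle Z,v_i\rangle-\sigma^2|v_i|^2/2\big).$$
Put $S_j=\sum_ip_iE_iv_i^{\otimes j}$ for $j=0,1,2$. Since $\mathbb Ev=0$,
$$\begin{aligned}
S_0-1&=\textstyle\sum_ip_i(E_i-1),\\
S_1-\sigma\Sigma Z&=\textstyle\sum_ip_i(E_i-1-\sigma\langle Z,v_i\rangle)\,v_i,\\
S_2-\Sigma&=\textstyle\sum_ip_i(E_i-1)\,v_iv_i^\top.
\end{aligned}$$
By Lemma 1, the light indices contribute $O(1/m)$ in expected norm to each sum, which is negligible.

Let $v'$ be an independent copy of $v$. Let $\Gamma=\langle v,v'\rangle$ if both indices are heavy, and $\Gamma=0$ otherwise. We have $\mathbb EE_iE_{i'}=e^{\sigma^2\langle v_i,v_{i'}\rangle}$. So the heavy parts of the three sums have mean squared Euclidean or Frobenius norms
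$$\mathbb E(e^{\sigma^2\Gamma}-1),\qquad\mathbb E\,\Gamma(e^{\sigma^2\Gamma}-1-\sigma^2\Gamma),\qquad\mathbb E\,\Gamma^2(e^{\sigma^2\Gamma}-1).$$
Parts 2 and 3 of Lemma 1 give $\mathbb Ee^{|\Gamma|/(CL)}\lesssim1$ for a constant $C$. For small $c_0$, the three quantities are thus $O(\sigma^2L)$, $O(\sigma^4L^3)$ and $O(\sigma^2L^3)$. Also $\mathbb E|\Sigma Z|^2=\|\Sigma\|_2^2\lesssim L^2$. By Markov's inequality, with probability at least $0.9$,
$$|S_0-1|\lesssim\sigma\sqrt L,\quad|\Sigma Z|\lesssim L,\quad|S_1-\sigma\Sigma Z|\lesssim\sigma^2L^{3/2},\quad\|S_2-\Sigma\|_2\lesssim\sigma L^{3/2}.$$
Now $\hat\mu(y)-\theta=S_1/S_0$ and $\hat\Sigma(y)=S_2/S_0-S_1S_1^\top/S_0^2$. On the event above, it follows that
$$\hat\mu(y)-\theta=\Sigma(y-\theta)+\mathbf e,\qquad|\mathbf e|\lesssim\sigma^2L^{3/2},\qquad\|\hat\Sigma(y)-\Sigma\|_2\lesssim\sigma L^{3/2}.\tag{10}$$
The same holds for $y'$.

Write $\hat\Sigma=\hat\Sigma(y')$. Let $\Pi$ be obtained by applying $x\mapsto1/\max\{1-x,\eta\}$ to the eigenvalues of $\hat\Sigma$, so that $\|\Pi\|\le1/\eta$. Define
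$$\hat\theta=y+\Pi(\hat\mu(y)-y).$$
With $\chi(x)=(x-1+\eta)_+/\eta$, we have $I-\Pi(I-\hat\Sigma)=\chi(\hat\Sigma)$. Hence
$$\hat\theta-\theta=J(y-\theta)+\Pi\mathbf e,\qquad J=\chi(\hat\Sigma)-\Pi(\hat\Sigma-\Sigma).$$
A Lipschitz function acts on symmetric matrices with the same Lipschitz constant in Frobenius norm. Together with Lemma 5 and (10), this gives
$$\|J\|_2\le\|\chi(\Sigma)\|_2+\frac2\eta\|\hat\Sigma-\Sigma\|_2\lesssim\frac L{\log(1/\eta)}+\frac{\sigma L^{3/2}}\eta.$$
The matrix $J$ is independent of $Z$. So $|J(y-\theta)|\le4\sigma\|J\|_2$ with probability at least $0.9$. All three events hold together with probability at least $0.7$. ∎

*Proof of Theorem 2.* For part 1, we cover the peaks by balls of radii $\rho_j=2^{-j}\sqrt L$, for $j=1,2,\dots$.

At any peak $\theta$, the average of $r$ means drawn independently from $p$ has mean squared distance $\operatorname{tr}\Sigma/r\lesssim L^2/r$ from $\theta$. For a suitable $r\asymp L$, every peak is therefore within $\rho_1$ of an average of $r$ means. So $m^r=e^{O(L^2)}$ balls of radius $\rho_1$ cover the peaks.

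Now suppose $\rho_j\ge\sqrt b$. Let $\mathcal T$ be a set of peaks in one ball of radius $\rho_j$, with pairwise distances greater than $\rho_j/2$. Apply Lemma 6 with
$$\eta=2^{-j/2},\qquad\sigma=\kappa j\rho_j/L,$$
where $\kappa$ is a small constant. The hypotheses hold for large $m$, because $\eta\ge(b/L)^{1/4}$ and $\kappa\sqrt b/L\le\sigma\le\kappa/\sqrt L$. The error bound is
$$O(\kappa+\kappa^2j^22^{-j/2})\,\rho_j\le\rho_j/4.$$
Thus a uniformly random $\theta\in\mathcal T$ can be identified from $(y,y')$ with probability at least $1/2$.

Each observation has noise variance at least $\sigma^2/4$ per coordinate. Comparing with observations centered at the center of the ball bounds the mutual information between $\theta$ and $(y,y')$ by $4\rho_j^2/\sigma^2$. Fano's inequality gives
$$\log|\mathcal T|\le\frac{8L^2}{\kappa^2j^2}+\log4\lesssim\frac{L^2}{j^2}.$$
Taking $\mathcal T$ maximal, we cover the peaks in the ball by $e^{O(L^2/j^2)}$ balls of radius $\rho_{j+1}$. Once $\rho_j<\sqrt b$, each ball contains at most one peak, by Lemma 1. Since $\sum_jj^{-2}<\infty$, there are $e^{O(L^2)}$ peaks.

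For part 2, apply Theorem 1 with $q=\lfloor L/17\rfloor$ and $s=\lfloor c_\beta q^2\rfloor$, for a small enough $c_\beta>0$. The dimension is then at most $L^2$. Padding the means with zeros multiplies $f$ by a standard Gaussian density in the new coordinates. For each old peak $\theta$, the component at level $(1-\beta)$ times the new density at $(\theta,0)$ projects into the old core. So no cores are lost. ∎

### 4.3. Proof of Theorem 3

**Lemma 7.** *Let $V>0$. If $\mathcal T$ is a finite set of peaks, each with $\operatorname{tr}\Sigma\le V$, then*
$$\log|\mathcal T|\le\log4+2L+2V\big(1+\log_+(L/b)\big).$$

*Proof.* Write $p^\theta$ for the weights at $\theta$. The function $\log(p^\theta_i/p^{\theta'}_i)$ equals $\langle\theta-\theta',\mu_i\rangle$ plus a constant, and $\sum_ip_i^\theta\mu_i=\theta$. Hence
$$\mathrm{KL}(p^\theta\|p^{\theta'})+\mathrm{KL}(p^{\theta'}\|p^\theta)=|\theta-\theta'|^2.$$
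Draw $\theta$ uniformly from $\mathcal T$, and then draw indices $i_1,i_2,\dots$ independently from $p^\theta$. The average of the first $j$ corresponding means estimates $\theta$ with mean squared error at most $V/j$.

Let $\theta'$ be a conditionally independent copy of $\theta$ given $i_1,\dots,i_j$. By convexity of relative entropy,
$$I(\theta;i_{j+1}\mid i_1,\dots,i_j)\le\mathbb E\,\mathrm{KL}(p^\theta\|p^{\theta'})=\tfrac12\mathbb E|\theta-\theta'|^2\le V/j.$$
The last step holds because $\frac12\mathbb E|\theta-\theta'|^2$ is the least possible mean squared error. Each index also carries at most $L$ nats. So the first $\lceil V/b\rceil$ indices carry at most
$$L+\int_0^{V/b}\min\{L,V/x\}\,dx\le L+V\big(1+\log_+(L/b)\big)$$
nats about $\theta$. The average of their means is within $\sqrt{2b}$ of $\theta$ with probability at least $1/2$, and it then identifies $\theta$ by Lemma 1. Fano's inequality gives the result. ∎

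*Proof of Theorem 3.* In $\mathbb R^d$ we have $\operatorname{tr}\Sigma\le d$, and $L+d\log L\lesssim L+d\log d$. At a peak of depth at most $h$, the inequality $w_i\varphi(0)\le\sup f$ gives $p_i\le e^{h-|v_i|^2/2}$. Averaging over $i$ yields $\operatorname{tr}\Sigma\le2(h+L)$. Lemma 7 now gives both upper bounds.

For the lower bounds, fix $\alpha$ with $1/2<\alpha<\min\{3/5,1/(2-\epsilon)\}$. With $C$ from Theorem 1, take $s=\lfloor d/C\rfloor$ or $s=\lfloor h/C\rfloor$, and $q=\lfloor s^\alpha\rfloor$. When $s$ exceeds a constant, Theorem 1 applies and gives $\exp\Omega(s\log s)$ cores. This proves part 2. After padding with zeros, it also gives the term $d\log d$ in part 1.

Finally, $m$ sufficiently distant means on a line give $m$ cores. This supplies the term $L$ and covers bounded $d$. ∎

### 4.4. Proof of Corollary 1

For a uniformly continuous density, $\sup|f_k-f|\to0$ almost surely when $k/n\to0$ and $k/\log n\to\infty$ (Devroye & Wagner, 1977). As $f>0$, it follows that $r_k\to0$ uniformly on the balls $B_\theta$.

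Let $x$ be the first sample of $B_\theta$ that Quickshift++ visits. Then $f_k(x)\ge f(x_\theta)-o(1)$. By (8), eventually $f_k<(1-\beta)f_k(x)$ on a fixed neighborhood of $\partial B_\theta$. Edges from $B_\theta$ are eventually too short to cross this neighborhood, so the component examined at $x$ lies in $B_\theta$.

Any earlier component was formed at a level at least as high. If it met the component of $x$, it would be contained in it, and an earlier visited sample would lie in $B_\theta$. This is impossible, so each ball contributes its own cluster. ∎

## 5. Conclusion

For fixed $\beta$, a mixture of $m$ unit Gaussians has $m^{\Theta(\log m)}$ cluster-cores in the worst case. Cores thus limit over-segmentation independently of dimension. However, no fixed $\beta$ makes the limit polynomial, even for equal-weight components that are $\Omega(\log m)$ apart.

Two questions remain open. We have not determined the sharp dependence on $\beta$. For $d=(\log m)^{2-o(1)}$ with $d=o(\log^2m)$, our upper and lower exponents can differ by a factor of up to $O(\log\log m)$.
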